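# When Does Agnostic Learning Have the Realizable Error Exponent?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In agnostic PAC learning with a deterministic ground truth, the probability of excess risk above $\delta$ decays exponentially with the sample size. The classical exponent is quadratic in $\delta$. Hendel and Feder showed that it becomes linear, as in realizable learning, when the optimal hypothesis is stable. We ask whether stability is necessary, and for which hypothesis classes it holds automatically. For VC classes, we prove that a problem is stable if and only if the realizable exponent survives all small reweightings of the feature distribution. We then characterize the classes for which empirical risk minimization (ERM) has the realizable exponent on every problem. For VC classes the criterion is a combinatorial *single-flip property*. When it fails, there are problems on which every consistent proper learner has an exponent arbitrarily close to quadratic. The same property decides whether the universal rate of ERM under deterministic labels is $O(\ln n/n)$ or exactly $o(n^{-1/2})$. We also determine which VC classes can be repaired by adding hypotheses.

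## I. Introduction

The error exponent of a learning algorithm is the exponential rate at which the probability of excess risk above a fixed $\delta$ tends to zero. VC theory guarantees order $\delta$ in realizable learning and order $\delta^2$ in agnostic learning. Hendel and Feder [1] found a condition that closes this gap. They call the optimal hypothesis *stable* if no nearby hypothesis corrects any of its mistakes, and show that ERM then has a linear exponent.

Stability is a strong requirement, and it depends on the unknown ground truth. Could a weaker condition serve the same purpose? Can the hypothesis class be chosen so that no condition is needed?

We answer both questions. Any unstable problem is arbitrarily close to one on which every consistent proper learner loses the linear exponent (Theorem 1). The classes that need no condition have an exact combinatorial description, and no class has an intermediate guarantee such as $\delta^{3/2}$ on all problems (Theorem 2). Finite VC dimension is neither necessary nor sufficient. Enlarging a class can improve its exponent, and Theorems 3 and 4 describe when.

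### A. Related Work

Stability is verified in [1] for the $k$-boundary class with finitely many ground-truth transitions, and for a planar example with linear classifiers. That paper asks which practical classes satisfy its conditions, and suggests that finite VC dimension may be unnecessary. Stability is a strong form of the margin conditions known to imply fast rates [2].

Ben-David and Urner [3] studied *uniform* rates under deterministic labels; see also [4], [5]. There the dividing quantity is the diameter, the largest number of points on which two hypotheses disagree. Finite diameter is neither necessary nor sufficient for our criterion.

Distribution-dependent, or *universal*, rates were classified in [6] for realizable learning and in [7] for agnostic learning. Closest to our work, Hanneke and Xu [8] proved that ERM has universal rate exactly $o(n^{-1/2})$ on every infinite VC class. Their lower bound uses noisy labels. We determine exactly when it survives under deterministic labels.

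We borrow several ideas. Deterministic labels are used to imitate noise in [3], and hard instances at separated scales appear in [7], [8]. The change of measure is Bahadur's [9]. The end of Lemma 3 is a standard construction of independent sequences, as in [10].

## II. Problem Formulation

Let $X\subseteq\mathbf R^N$ be Borel, and let $F$ be a class of Borel functions $X\to\{0,1\}$. We adopt the usual separability convention: every member of a class is a pointwise limit of a sequence from a countable subclass $F_0$.

A *problem* $(\mu,g)$ consists of a feature distribution $\mu$ and a Borel ground truth $g:X\to\{0,1\}$. The sample consists of $n$ i.i.d. points from $\mu$, labeled by $g$. Write
$$R_\mu(h)=\mu(h\ne g),\qquad e_\mu(h)=R_\mu(h)-\inf_F R_\mu,\qquad \rho(h,h')=\mu(h\ne h').$$

Let $\mathcal H$ be the closure of $F$ under $\rho$. An *optimum* is an $f\in\mathcal H$ with $e_\mu(f)=0$. Each member of $\mathcal H$ is an a.e. limit of a sequence in $F_0$. Hence, almost surely, its labels on the sample are realized in $F_0$.

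### A. Error Exponent

The error exponent of a learner $\hat h_n$ on a problem is
$$E(\delta)=\liminf_{n\to\infty}-\frac1n\ln\Pr\big(e_\mu(\hat h_n)>\delta\big).$$
For ERM we break ties in the worst way, as in [1]. The event is then that some empirical minimizer has excess risk above $\delta$, and it is the same for $F$ and $F_0$.

Our benchmark is the *realizable exponent*
$$E_0(\delta)=\ln\frac1{1-\delta},$$
the exponent for the sample to miss a set of probability $\delta$. It replaces the weaker bound $\delta/4$ used in [1].

A learner, possibly randomized, is *proper* if it outputs members of $F$. In statements about $(\mu,g)$, it is *consistent* if its excess risk tends to zero in probability on every problem $(Q,g)$ with $Q\ll\mu$. Such a learner may even know $g$.

### B. VC Theory

We use two known facts about classes of finite VC dimension.

First, they have *finite bracketing numbers* under every $\mu$ [10], [11]. This means that for each $\epsilon>0$ there are finitely many pairs of binary functions $l\le u$ with $\mu(l\ne u)\le\epsilon$, such that every $h\in F$ lies between some pair.

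Second, for a VC class of sets, with probability at least $1-1/n$, all its members $C$ satisfy
$$|\mu_n(C)-\mu(C)|\le c\left(\sqrt{\frac{\mu(C)\ln n}{n}}+\frac{\ln n}{n}\right).\tag{1}$$
Here $n\ge2$, $\mu_n$ is the empirical measure, and $c$ depends only on the dimension [12, Thm. 5.1].

## III. Preliminaries

For an optimum $f$, the two dominating regions of [1] are
$$A_h=\{f=g\ne h\},\qquad B_h=\{h=g\ne f\}.$$
We say that $f$ *dominates* $h$ if $\mu(B_h)=0$.

**Definition 1 (Stability).** A problem is stable if every optimum dominates all members of $\mathcal H$ within some positive distance $\rho$ of it.

This is the notion of [1], with the distance fixed to be $\rho$ and without requiring a unique optimum.

The next definitions involve no distribution. Let $K$ be the closure of $F$ in the compact product space $\{0,1\}^X$. Thus $f\in K$ if every finite restriction of $f$ is realized in $F$. A *cylinder* around $f\in K$ is a set
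$$U=\{h\in K:h=f\text{ on }S\},\qquad S\subseteq X\text{ finite}.$$
Let $\mathrm{DIS}(U)$ be the set of points on which the members of $U$ do not all agree. Write $f\oplus x$ for $f$ with its value flipped at $x$, and $f\oplus C$ for $f$ flipped on a set $C$.

**Definition 2 (Single-flip property).** $F$ has this property if every $f\in K$ has a cylinder $U$ around it such that $f\oplus x\in K$ for all $x\in\mathrm{DIS}(U)$.

In other words, a label that can be changed close to $f$ can also be changed on its own.

Consider the *twin class* on $\mathbf N$, consisting of the indicators of the pairs $\{2i-1,2i\}$. Its closure contains the empty set. Every cylinder around the empty set contains a pair, but no singleton belongs to $K$, so the property fails. After the singletons are added, it holds.

**Definition 3 (Almost finite class).** $F$ is almost finite if, for some countable $Y\subseteq X$, its members have only finitely many distinct restrictions to $X\setminus Y$.

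Every class on a countable domain is almost finite.

**Definition 4 (Infinite Littlestone tree [6]).** This is a complete infinite binary tree, with nodes labeled by points of $X$ and outgoing edges by $0$ and $1$, in which every finite path from the root is consistent with a member of $F$.

## IV. Theoretical Results

The first theorem concerns a single problem and uses two assumptions.

**Assumption 1.** $F$ has finite bracketing numbers under $\mu$.

**Assumption 2.** For every optimum $f$ and $\mu$-a.e. $x$ with $f(x)\ne g(x)$,
$$\inf\{\rho(h,f):h\in F,\ h(x)\ne f(x)\}>0.$$

Assumption 1 holds for every VC class. It makes $\mathcal H$ compact, passes to every $Q\ll\mu$, and makes ERM consistent. Assumption 2 is needed only in part (c) below. Both hold for every class when $\mu$ is discrete.

**Theorem 1.** *Let $(\mu,g)$ satisfy Assumption 1.*

*(a) If the problem is stable, there is $\epsilon>0$ with the following property. For every $\mu'\ll\mu$ within total variation $\epsilon$ of $\mu$, ERM on $(\mu',g)$ has $E(\delta)\ge E_0(\delta)$ for all sufficiently small $\delta$. If $F$ is a VC class, its expected excess risk is $O(\ln n/n)$.*

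*(b) If the problem is not stable, then for every $\epsilon>0$ there is $\mu'$, equivalent to $\mu$ and within total variation $\epsilon$, such that every consistent proper learner on $(\mu',g)$ has*
$$\liminf_{\delta\to0}E(\delta)/\delta=0 .$$

*(c) In (b), suppose Assumption 2 also holds, and let $\psi(\delta)\to\infty$ as $\delta\to0$. Then $\mu'$ and a sequence $\delta_i\to0$ can be chosen so that every consistent proper learner has*
$$E(\delta_i)\le\delta_i^2\,\psi(\delta_i).$$
*If $F$ is a VC class and $T(n)=o(n^{-1/2})$, we can also require every ERM to have expected excess risk at least $T(n)$ for infinitely many $n$.*

Part (a) sharpens the result of [1]. Parts (b) and (c) are its converse. The proof is in Appendix A.

The main theorem identifies the classes for which the unstable case never occurs.

**Theorem 2.** *For any class $F$, the following are equivalent.*

1. *On every problem, ERM has $E(\delta)\ge E_0(\delta)$ for all sufficiently small $\delta$.*
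2. *For some $\psi$ with $\psi(\delta)\to\infty$ as $\delta\to0$, on every problem ERM has $E(\delta)\ge\delta^2\psi(\delta)$ for all sufficiently small $\delta$.*
3. *$F$ is almost finite and has the single-flip property.*

*If $F$ has finite VC dimension, they are also equivalent to each of the following.*

4. *$F$ has the single-flip property.*
5. *Every problem is stable.*
6. *Statement 2 holds for some proper learner that is consistent on all problems.*
7. *On every problem, the expected excess risk of ERM is $O(\ln n/n)$.*
8. *For some $T(n)=o(n^{-1/2})$, some ERM has expected excess risk $O(T(n))$ on every problem.*

The range of $\delta$ and the constants may depend on the problem. The proof is in Appendix B.

Thus a guarantee of order $\delta^{1.99}$ on all problems already forces the full realizable exponent. Since ERM always has rate $o(n^{-1/2})$ on a VC class [8], statements 7 and 8 also give a dichotomy for its universal rate under deterministic labels.

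### A. Enlarging the Class

The single-flip property is not inherited by subclasses, so adding hypotheses can help.

**Theorem 3.** *A class of finite VC dimension $d\ge1$ is contained in a VC class satisfying Theorem 2 if and only if it is almost finite and has no infinite Littlestone tree. In that case the larger class can be taken to have dimension $O(d)$.*

In Theorem 3, excess risk is measured against the larger class. If the original class remains the benchmark, a repair always exists. Let $F^+$ consist of all $h\oplus C$, where $h\in F$ and $C$ is a dyadic cube of $\mathbf R^N$ or is empty.

**Theorem 4.** *If $F$ has finite VC dimension $d\ge1$, then $F^+$ has dimension $O(d)$. On every problem, ERM over $F^+$, with excess risk measured against $F$, has $E(\delta)\ge E_0(\delta)$ for all sufficiently small $\delta$.*

So properness cannot be dropped from Theorem 1(b). Both proofs are in Appendix C.

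## V. Examples

Take the twin class, with $g=1$ on the odd numbers and $g=0$ on the even numbers. Let $\mu(2i-1)=m_i$ and $\mu(2i)=m_i+\gamma_i$, with $m_i,\gamma_i>0$. The optimum is the empty set, and pair $i$ has excess risk $\gamma_i$.

Exchanging the two masses makes pair $i$ the unique optimum, at a divergence of $\gamma_i\ln(1+\gamma_i/m_i)$. By Lemma 1 below,
$$E(\gamma_i/2)\le\gamma_i^2/m_i ,$$
and $\gamma_i$ may be arbitrarily small compared with $m_i$.

Once singletons are added, an optimum selects a heaviest odd point. The optima are then separated from all other hypotheses by a positive gap, and the exponent is bounded below by a constant.

The table lists further classes on $\mathbf N$.

| Class | VC dimension | Diameter | Realizable exponent on every problem |
|---|---|---|---|
| Sets of size at most $m$ | $m$ | $2m$ | yes |
| Twin class | 1 | 4 | no |
| Twin class and singletons | 2 | 4 | yes |
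| Tails $\{i,i+1,\dots\}$ | 1 | $\infty$ | no |
| Tails and singletons | 2 | $\infty$ | yes |
| Sets $C$ with $\lvert C\rvert\le\min C$ | $\infty$ | $\infty$ | yes |

For the tails, with or without singletons, the only non-isolated point of $K$ is the empty set. In the other positive rows, $K$ consists of finite sets and is closed under taking subsets, so one can take $S=f$.

The $k$-boundary class, linear classifiers and neural networks on a cube are not almost finite. They therefore fail Theorem 2, as does every class containing them. For linear classifiers, the failure reaches every agnostic ground truth.

**Corollary 1.** *Let $F$ be the linear classifiers on $[0,1]^k$, $k\ge2$, and suppose $g$ is not a.e. equal to one of them. Then for every $\psi$ and $T$ as in Theorem 1(c), its conclusions hold for some feature distribution with a positive density.*

This includes the stable planar example of [1], whose linear exponent is therefore a property of its particular feature distribution. The proof is in Appendix C.

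## VI. Conclusions and Future Research

Stability is exactly the condition under which the realizable exponent is robust to reweighting of the features. A VC class provides it on all problems exactly when it has the single-flip property. Otherwise, no consistent proper learner has an exponent that improves on the quadratic one by a fixed unbounded factor on all problems.

Our reweightings may have unbounded density, and we have not determined which exponents are possible under bounded ones. We also leave open whether Theorem 1(c) holds without Assumption 2.

## Appendix A: Proof of Theorem 1

### A. Change of Measure

**Lemma 1.** *Let a consistent proper learner have exponent $E$ on $(\mu',g)$. If $D_{KL}(Q\|\mu')<E(\delta)$, then*
$$\inf\{R_Q(h):h\in F,\ e_{\mu'}(h)\le\delta\}=\inf_F R_Q .$$

*Proof.* Suppose not. By consistency, the event $e_{\mu'}(\hat h_n)>\delta$ has probability tending to one under $Q$. So does the event that the log-likelihood ratio of the sample is at most $n(D_{KL}(Q\|\mu')+\gamma)$, for any $\gamma>0$. Their intersection therefore has probability at least $\frac12e^{-n(D_{KL}(Q\|\mu')+\gamma)}$ under $\mu'$ for large $n$. This gives $E(\delta)\le D_{KL}(Q\|\mu')$, a contradiction. ∎

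If $Q$ is proportional to $(1+u)\mu'$ with $u\ge0$, then
$$D_{KL}(Q\|\mu')\le\chi^2(Q\|\mu')\le\int u^2\,d\mu'.\tag{2}$$

### B. Stable Problems

By compactness, there are optima $f_1,\dots,f_m$ and $\delta_1>0$ such that every $h$ with $e_\mu(h)\le\delta_1$ is dominated by some $f_j$.

Let $\mu'\ll\mu$ be within total variation $\delta_1/4$, and write $e=e_{\mu'}$. Then $|e-e_\mu|\le\delta_1/2$. Choose $\delta_2\in(0,\delta_1/2]$ below every positive value among the $e(f_j)$. Every $h$ with $e(h)\le\delta_2$ is then dominated by an $f_j$ with $e(f_j)=0$, and
$$e(h)=\mu'(h\ne f_j).$$

Apply Hoeffding's inequality to finitely many brackets. For some $c>0$ and all large $n$, the probability that some ERM has $e(h)>\delta_2$ is at most $e^{-cn}$.

Now consider an ERM $h\in F_0$ with $\delta<e(h)\le\delta_2$. Its empirical risk is at most that of the dominating $f_j$. Almost surely, then, the sample misses $\{h\ne f_j\}$.

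If $h$ lies in a $\gamma$-bracket $[l,u]$, the sample also misses $\{l=u\ne f_j\}$, which has probability above $\delta-\gamma$. There are finitely many such sets. A union bound, followed by $\gamma\to0$, gives
$$E(\delta)\ge\min\{c,E_0(\delta)\}.$$

For a VC class, (1) shows that, with probability $1-O(1/n)$, every missed set $\{h\ne f_j\}$ has probability $O(\ln n/n)$. This proves (a).

### C. Reweighting an Unstable Problem

Let $f$ be an unstable optimum and $W=\{f\ne g\}$. For a finite measure $\nu\ll\mu$, put
$$\Delta_\nu(h)=\nu(A_h)-\nu(B_h),\qquad h\in\mathcal H .$$
Adding mass on $W$ can only decrease $\Delta_\nu$, and by at most the mass added.

Fix $\epsilon<1/4$ and start with $\nu_0=\mu-\epsilon\mu|_W$. Optimality gives $\mu(B_h)\le\mu(A_h)$, so
$$\Delta_{\nu_0}(h)\ge\tfrac\epsilon2\,\rho(h,f).$$

We add mass on $W$ in stages, using at most $\beta_i$ at stage $i$, with $\sum_i\beta_i\le\epsilon$. The final measure has total mass in $[3/4,5/4]$. Its normalization is equivalent to $\mu$ and within $4\epsilon$ of it, which suffices since $\epsilon$ is arbitrary.

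At the start of stage $i$, the measure $\nu=\nu_{i-1}$ has bounded density with respect to $\mu$. Also, $\Delta:=\Delta_\nu$ satisfies $\Delta(h)\ge\kappa\rho(h,f)$ for some $\kappa>0$.

By instability, choose $h_0$ with $\mu(B_{h_0})>0$ and $\Delta(h_0)\le\beta_i$. Take a set $B\subseteq B_{h_0}$ of positive measure, and define
$$b(h)=\mu(B\cap B_h),\qquad \lambda=\inf_{b(h)>0}\frac{\Delta(h)}{b(h)}.\tag{3}$$
Then $\lambda\ge\kappa$ and $\lambda\mu(B)\le\beta_i$.

Under Assumption 2, we choose $B$ so that, for some $r>0$,
$$b(h)>0\ \Longrightarrow\ \rho(h,f)\ge r\ \Longrightarrow\ \Delta(h)\ge\kappa r.\tag{4}$$
A minimizing sequence in (3) then has $b$ bounded away from zero. By compactness, the infimum is attained. Thus Case 2 below cannot occur under Assumption 2.

**Case 1: the infimum is attained at every stage.** Let $h^*$ attain it, and put $a=\Delta(h^*)>0$. For a small $t\in(0,1/2]$, chosen below, set
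$$\nu_i=\nu+(1-t)\lambda\,\mu|_B .$$
Then
$$\Delta_{\nu_i}(h)\ge t\Delta(h),\qquad \Delta_{\nu_i}(h^*)=ta,\tag{5}$$
so the construction can continue. Require the later budgets to satisfy $\sum_{j>i}\beta_j\le ta/20$.

Let $\nu_\infty$ be the limit and $\mu'$ its normalization. Since $\Delta_{\nu_\infty}\ge0$, the hypothesis $f$ is an optimum for $\mu'$.

Fix a stage $i$, and let $Q$ be the normalization of
$$\nu'=\nu_\infty+2t\lambda\,\mu|_B .$$
On $B$, the density of $\nu_\infty$ with respect to $\mu$ is at least $\lambda/2$. So (2) gives $D_{KL}(Q\|\mu')\le16t^2$.

By (5), $\Delta_{\nu'}(h^*)\le-ta$. Suppose some $h$ has $\Delta_{\nu'}(h)\le-ta/2$. Since $\Delta_{\nu_\infty}(h)\ge0$, this forces $\lambda b(h)\ge a/4$, and hence $\Delta(h)\ge a/4$. Applying (5) again,
$$\Delta_{\nu_\infty}(h)\ge\frac{ta}4-\frac{ta}{20}=\frac{ta}5,\qquad\text{so}\qquad e_{\mu'}(h)>\frac{ta}8=:\delta_i .$$

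Thus no hypothesis with $e_{\mu'}\le\delta_i$ is nearly optimal for $Q$. Lemma 1 yields
$$E(\delta_i)\le16t^2=1024\,\delta_i^2/a^2 .$$
The number $a$ is fixed before $t$ is chosen. We may therefore take $t$ so small that $\delta_i\le1/i$ and $\psi(\delta_i)\ge1024/a^2$.

This proves the exponent claim in (c). With $\psi(\delta)=\delta^{-1/2}$, it also proves (b) in Case 1.

**Case 2: at some stage the infimum is not attained.** Stop there, and let $\mu'$ be the normalization of $\nu+\lambda\mu|_B$. Write $e=e_{\mu'}$, which is proportional to $\Delta-\lambda b$. Then $f$ is the unique optimum, so by compactness $e(h)\to0$ implies $h\to f$.

Take a minimizing sequence $h_k$ in (3), and put $C_k=B\cap B_{h_k}$ and $m_k=\mu'(C_k)$. Since $m_k\ge\frac45\lambda b(h_k)>0$,
$$e(h_k)/m_k\to0.\tag{6}$$
In particular, $h_k\to f$ and $m_k\to0$.

Suppose a consistent proper learner has $E(\delta)\ge c\delta$ for all small $\delta$, where $c>0$. Fix a large $k$. For $s\in(0,1]$, define
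$$V(s)=\sup_{h\in F}\left[\mu'(C_k\cap B_h)-\frac{e(h)}s\right].$$
Maximizing this expression is the same as minimizing risk under $Q_s\propto(1+s\mathbf 1_{C_k})\mu'$. By (2), $D_{KL}(Q_s\|\mu')\le s^2m_k$.

Lemma 1 therefore allows us to restrict the supremum to $e(h)\le2s^2m_k/c$. It follows that
$$V(s)\le V(s/2)+2sm_k/c,\qquad \limsup_{s\to0}V(s)\le0 .$$
Iterating gives $V(s)\le4sm_k/c$.

On the other hand, $V(s)\ge m_k-e(h_k)/s$. Taking $s=\min\{1,c/8\}$ gives $e(h_k)\ge sm_k/2$, contradicting (6). This completes (b).

### D. Expected Excess Risk

Let $F$ be a VC class and let Assumption 2 hold. At stage $i$, take $t=n^{-1/2}$ and sample from the normalization $P_t$ of $\nu_i$. Let $Z_n(h)$ be the empirical risk of $h$ minus that of $f$.

By (5), $Z_n(h^*)$ has mean $ta/\nu_i(X)$. The variance of each summand tends to a positive limit as $n\to\infty$. The central limit theorem gives
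$$\Pr\big(Z_n(h^*)\le-n^{-1/2}\big)\to3p$$
for some $p>0$ depending on the stage.

If $b(h)=0$, the mean of $Z_n(h)$ is at least $\kappa'P_t(h\ne f)$, where $\kappa'>0$ does not depend on $t$. Apply (1) to the classes $\{A_h\}$ and $\{B_h\}$. With probability tending to one, $Z_n(h)\ge-O(\ln n/n)$ simultaneously for all such $h\in F$.

Hence, for large $n$, with probability at least $2p$ every ERM has $b(h)>0$. By (4) and (5), it then has $\Delta_{\nu_i}(h)\ge t\kappa r$.

Make the later budgets so small that they change the law of the $n$ samples by at most $p$ in total variation, and change $\Delta_{\nu_i}$ by at most $t\kappa r/4$. Under $\mu'$, every ERM then has expected excess risk at least $p\kappa r/(2\sqrt n)$.

The constants $p,\kappa,r$ are fixed before $n$. This bound therefore exceeds $T(n)$ if $n\ge i$ is chosen large enough. This completes (c). ∎

## Appendix B: Proof of Theorem 2

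We first make the single-flip property uniform on part of any closed set.

**Lemma 2.** *Let $F$ have the single-flip property, and let $L\subseteq K$ be nonempty and closed. Some cylinder $U$ meets $L$ and satisfies $h\oplus x\in K$ for all $h\in U\cap L$ and $x\in\mathrm{DIS}(U)$.*

*Proof.* Suppose not, and start from $U_1=K$. Given $U_i$ meeting $L$, choose $h_i\in U_i\cap L$ and $x_i\in\mathrm{DIS}(U_i)$ with $h_i\oplus x_i\notin K$. Since $K$ is closed, there is a cylinder $U_{i+1}\subseteq U_i$ around $h_i$ that fixes the value at $x_i$ and satisfies
$$h\oplus x_i\notin K\quad\text{for all }h\in U_{i+1}.\tag{7}$$

The set $\bigcap_iU_i$ is compact and nonempty. Cover it by finitely many cylinders $V_j$ from Definition 2, centered at points $f_j\in\bigcap_iU_i$. By compactness, some $U_i$ lies in $\bigcup_jV_j$.

Choose $h\in U_i$ with $h(x_i)\ne h_i(x_i)$, and choose $j$ with $h\in V_j$. Since $f_j\in U_{i+1}$, it differs from $h$ at $x_i$. Thus $x_i\in\mathrm{DIS}(V_j)$, so $f_j\oplus x_i\in K$. This contradicts (7). ∎

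**Lemma 3.** *Suppose $F$ has the single-flip property but is not almost finite. Then its VC dimension is infinite, and on some realizable problem ERM has $E(\delta)=0$ for all $\delta<1/2$.*

*Proof.* Let $L$ consist of those $f\in K$ all of whose cylinders have uncountable disagreement region. This set is closed. If it were empty, finitely many cylinders with countable disagreement regions would cover $K$, making $F$ almost finite.

Take $U$ from Lemma 2, and fix $f\in U\cap L$. Let $Y$ be the union of those sets $\{h\ne f\}$, $h\in F_0$, that are countable. Put
$$D=\mathrm{DIS}(U)\setminus Y .$$
This set is uncountable. It is Borel because $U\cap F_0$ has the same disagreement region as $U$.

We claim that $f\oplus C\in U\cap L$ for every finite $C\subseteq D$. Suppose this holds for $C$, and let $x\in D\setminus C$. By Lemma 2, $f'=f\oplus C\oplus x$ belongs to $K$, and it lies in $U$.

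If $f'\notin L$, some cylinder around $f'$ fixes $x$ and has countable disagreement region. That cylinder contains an $h\in F_0$. The set $\{h\ne f\}$ is then countable and contains $x$, contradicting $x\notin Y$. This proves the claim.

Thus $F_0$ shatters every finite subset of $D$, so the VC dimension is infinite. In particular, the Borel map $x\mapsto(h(x))_{h\in F_0}$ is injective on $D$. By the Lusin–Souslin and perfect set theorems [13], its image contains a Cantor set. Identify this set with its preimage $D'\subseteq D$. Every member of $F_0$ is continuous on $D'$.

Suppose $h_1,\dots,h_k\in F_0$ divide $D'$ into $2^k$ nonempty cells. Each cell is open in $D'$, hence infinite. Choose two points from each cell, and use shattering to find $h_{k+1}\in F_0$ separating every pair.

The resulting map $(h_k)_{k\ge1}:D'\to\{0,1\}^{\mathbf N}$ is a continuous surjection of compact metric spaces. Lift the fair-coin measure through a Borel section to a distribution $\mu$ on $D'$. The $h_k$ are independent fair bits under $\mu$.

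Take $g=h_1$. Almost surely, some $h_k$ with $k>1$ agrees with $g$ on the whole sample. It is an ERM with risk $1/2$. ∎

**Lemma 4.** *If $F$ is almost finite and has the single-flip property, every problem is stable and satisfies Assumption 1.*

*Proof.* Let $Y$ be as in Definition 3. For each $\epsilon$, choose a finite $Y'\subseteq Y$ with $\mu(Y\setminus Y')\le\epsilon$. There are finitely many restrictions to the complement of $Y\setminus Y'$, and these give the required brackets.

A finite set $S_0$ distinguishes the restrictions to $X\setminus Y$. Hence $K$ is compact and metrizable, consists of Borel functions, and maps continuously onto $\mathcal H$.

Suppose an optimum $f$ is unstable. Choose $h_k\in K$ with $\rho(h_k,f)\to0$ and $\mu(B_{h_k})>0$. After passing to a subsequence, $h_k$ converges in $K$ to a version of $f$, which we again call $f$.

For large $k$, the function $h_k$ agrees with $f$ outside $Y$ and lies in the cylinder given by Definition 2. So $B_{h_k}$ contains a point $x$ with $\mu(x)>0$, and $f\oplus x\in K$. This hypothesis has smaller risk than $f$, a contradiction. ∎

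**Lemma 5.** *If $F$ lacks the single-flip property, some problem with discrete $\mu$ is unstable.*

*Proof.* Let the property fail at $f\in K$, and put $S_0=\emptyset$. Given a finite $S_{i-1}$, there are $x_i\notin S_{i-1}$ and $h_i\in F$ such that
$$h_i=f\text{ on }S_{i-1},\qquad h_i(x_i)\ne f(x_i),\qquad f\oplus x_i\notin K .$$
Since $K$ is closed, there is a finite set $G_i$, disjoint from $S_{i-1}\cup\{x_i\}$, with the following property. Any member of $F$ that agrees with $f$ on $S_{i-1}$ and differs at $x_i$ also differs somewhere on $G_i$. Put $S_i=S_{i-1}\cup G_i\cup\{x_i\}$.

Give $x_i$ mass $m_i$ and label $1-f(x_i)$. Give each point of $G_i$ mass $2m_i$ and its label under $f$. Choose the $m_i$ so that all later stages together have mass below $m_i$, and normalize. Define $g=0$ off the support.

Suppose $h\in F$ first differs from $f$ at stage $i$. That stage contributes at least $m_i$ to $R_\mu(h)-R_\mu(f)$, and the later stages contribute more than $-m_i$. So $R_\mu(h)>R_\mu(f)$.

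Finally, $\rho(h_i,f)\to0$, so $f$ lies in $\mathcal H$ and is an optimum. Each $h_i$ corrects $x_i$, so this optimum is unstable. ∎

**Proof of Theorem 2.** Lemma 4 and Theorem 1(a) give $3\Rightarrow1$, and clearly $1\Rightarrow2$.

If the single-flip property fails, apply Theorem 1(c), with $\psi/2$, to the problem of Lemma 5. This refutes statement 2. If the property holds but $F$ is not almost finite, Lemma 3 refutes statement 2. Hence $2\Rightarrow3$.

Now let $F$ be a VC class. Lemma 3 gives $4\Leftrightarrow3$. Lemma 4 and Theorem 1(a) show that statement 3 implies statements 5–8.

If statement 4 fails, Lemma 5 refutes statement 5, and Theorem 1(c) refutes statement 6. To refute statement 8, and hence 7, apply Theorem 1(c) to
$$T'(n)=\big(T(n)\,n^{-1/2}\big)^{1/2}.$$
This sequence is $o(n^{-1/2})$ and satisfies $T'/T\to\infty$. ∎

## Appendix C: Remaining Proofs

### A. Proof of Theorem 3

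For an almost finite class, $K$ is compact and metrizable. We first note that it is uncountable exactly when the class has an infinite Littlestone tree. The branches of such a tree give distinct members of $K$, by compactness. Conversely, an uncountable $K$ contains a perfect set, and repeatedly splitting that set produces a tree.

*Necessity.* Let $F'\supseteq F$ be a VC class with the single-flip property. By Lemma 3 it is almost finite, and so is $F$.

Suppose its closure $K'$ is uncountable. Let $L$ be the largest perfect subset of $K'$, and take $U$ from Lemma 2. For $x\in\mathrm{DIS}(U)$, flipping $x$ maps $U\cap L$ homeomorphically onto a perfect subset of $U$. That subset must lie in $L$.

Thus $U\cap L$ is closed under all these flips. The set $\mathrm{DIS}(U)$ is infinite because $U$ is. This contradicts finite VC dimension. So $K'$ is countable, and $F$ has no infinite Littlestone tree.

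*Sufficiency.* A finite class already has the single-flip property. Otherwise, enumerate $K=\{f_1,f_2,\dots\}$ and $Y=\{y_1,y_2,\dots\}$, and define
$$F'=K\cup\{f_i\oplus y_j:j>i\}.$$
Along any sequence of distinct added hypotheses, $j\to\infty$. All its limit points therefore lie in $K$. Hence $F'$ is closed, and its members outside $K$ are isolated, so Definition 2 holds trivially at them.

At $f_i$, fix the points $y_1,\dots,y_i$ and a finite set distinguishing the restrictions to $X\setminus Y$. The disagreement region of this cylinder lies in $\{y_j:j>i\}$, and all these flips belong to $F'$.

By Sauer's lemma, $F'$ realizes at most $(m+1)(em/d)^d$ labelings of $m\ge d$ points. Its dimension is therefore $O(d)$. ∎

### B. Proof of Theorem 4

Two dyadic cubes are nested or disjoint, so they cut out at most $2m$ subsets of $m$ points. Thus $F^+$ realizes at most $2m(em/d)^d$ labelings and has dimension $O(d)$.

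If $\inf_FR_\mu=0$, then $g$ is the optimum for $F^+$ and dominates every hypothesis. Theorem 1(a) applies.

Otherwise, let $f$ be an optimum for $F$, and put $W=\{f\ne g\}$, so that $\mu(W)>0$. By martingale convergence, some dyadic cube $C$ satisfies $\mu(C\cap W)>\mu(C)/2$. Hence
$$\inf_{F^+}R_\mu\le R_\mu(f\oplus C)<\inf_FR_\mu .$$
By bracketing and Hoeffding's inequality, every ERM over $F^+$ has risk below $\inf_FR_\mu$, except with probability $e^{-cn}$ for some $c>0$ and all large $n$. Thus $E(\delta)\ge c\ge E_0(\delta)$ for small $\delta$. ∎

### C. Proof of Corollary 1

Under a positive density, $\mathcal H$ consists of the linear classifiers, including the constants.

Assumption 2 holds. Let $x$ be an interior point off the hyperplane of $f$, and fix a small ball around $x$ on which $f$ is constant. Any linear classifier that flips $x$ flips at least half of this ball. The probabilities of these half-balls are bounded below, by compactness of the set of directions.

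It remains to find a positive density with an unstable optimum. Call a nonconstant linear classifier a *face* if it agrees with $g$ a.e. in a slab around its hyperplane. By considering small translations, every stable nonconstant optimum is a face.

We choose two or three points, each with a label that $g$ takes on a set of positive measure in each of its neighborhoods.

- If there is no face, choose two distinct interior points with opposite labels.
- If $f$ is a face, choose a ball $O$ centered on its hyperplane and contained in the cube and the slab. Take one point of $O$ on each side, labeled by $f$. Since $g\ne f$ on a set of positive measure and $k\ge2$, we can take a third interior point, off the hyperplane and not collinear with the first two, whose label is opposite to that of $f$.

In either case, some linear classifier gives these labels to small balls around the chosen points. Spread mass $0.9$ equally among the balls, uniformly on the parts where $g$ has the chosen label. Spread the remaining mass $0.1$ uniformly on the cube.

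The optimal risk is at most $0.1$. Every optimum therefore takes the chosen label somewhere in each ball, and is nonconstant.

In the first case, it cannot be a face. In the second case, its hyperplane meets $O$, where $g=f$ a.e. If it were a face, it would have to equal $f$. But $f$ has risk at least $0.3$, from the third ball.

The problem is therefore unstable, and Theorem 1(c) supplies an equivalent distribution with the required properties. ∎
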